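# A Short Proof of Identifiability for Causal Representations with Switchable Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations taken before and after an intervention can reveal latent causal variables. Shirahmad Gale Bagi, Gharaee, Schulte and Crowley state that this remains true for soft interventions whose effect is carried by an observable switch variable. We give a proof by elementary linear algebra. The displacement determines the columns of the decoder, the coordinates that do not move determine a causal order, and a triangular orthogonal matrix is diagonal. The printed statement needs two corrections, which we justify by counterexamples: its notion of equivalence must involve the decoder and the interventions, and its observability assumption must be made precise. We also extend the proof to nonlinear mechanisms and non-Gaussian noise.

## 1 Introduction

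A learned representation can be interpreted causally only if the data determine it. Observational data generally do not, so identifiability results turn to interventions. A *hard* intervention removes the influence of the parents of its target. A *soft* intervention changes the mechanism of the target and may keep that influence.

Brehmer et al. [2] proved identifiability from paired observations under hard interventions. Shirahmad Gale Bagi et al. [1] describe soft interventions by a *switch variable* $V$. Their Theorem 3.5 concerns linear decoders and normal latent variables. It states that two models generate the same paired data if and only if they agree up to component-wise reparameterization. Their argument uses a mixture decomposition, a Taylor expansion, derivatives of conditional means, a conditional independence lemma and string diagrams.

**We replace this argument by three short matrix computations.** We cannot prove the statement exactly as printed, for two reasons.

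First, the implication from equivalence to equal likelihood is false for the printed definition of equivalence. We add the compatibility conditions that the proof in [1] uses tacitly. This strengthens the conclusion of the other implication.

Second, that other implication, which is identifiability itself, depends on how one reads a vector $\Delta e_i$ in the observability assumption. If the vector is supported on the target, we prove identifiability with no added hypothesis. If it may spread to descendants, the printed claim is false, and we prove it under an added condition on means.

Our contributions are:

- A short, self-contained proof of the corrected theorem that covers both readings.
- Counterexamples showing that the corrections cannot be omitted.
- An extension that requires neither normality nor linear mechanisms.

## 2 Related Work

We know of no proof of this theorem other than the argument in [1], which follows the plan of [2]. Table 1 lists the nearest results for paired data.

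**Table 1.** Identifiability from paired observations.

| Work | Decoder | Change between the two observations | Identified up to |
|---|---|---|---|
| Brehmer et al. [2] | Diffeomorphism | Hard intervention | Permutation, reparameterization |
| Ahuja et al. [3] | Injective, analytic | Shift of one coordinate | Permutation, scale, offset |
| [1] and Theorem 4 | Linear | Soft intervention with a switch | Reparameterization |

### 2.1 Causal variables vs. exogenous variables

Locatello et al. [4] and Ahuja et al. [3] showed that sparse changes reveal latent coordinates. Our Step 1 is a linear instance of their idea, applied also to a mean. Ni [5] likewise obtains directions from first moments, in that case the directions of total effects. Step 2 reads a causal order from the variables that change, an idea found in Tian and Pearl [6].

Step 3 is the classical proof of uniqueness of the Cholesky factor. Squires et al. [7] use related triangular factorizations for linear disentanglement. The nonlinear counterpart of Step 3 rests on Rosenblatt's transformation [8] and is due to Xi and Bloem-Reddy [9] and Javaloy et al. [10]. Our contribution is to show that these familiar ingredients suffice. All three steps are proved in full below.

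### 2.2 Hard vs. soft interventions

Unrestricted soft interventions do not identify causal variables, even from pairs [2]. Buchholz et al. [11] exhibit a similar ambiguity for shift interventions. The setting of [1] differs because the effect of the switch is confined to the target coordinate. Section 4.3 shows that this restriction is essential.

## 3 Methodology

**Notations.** A tilde marks a post-intervention quantity, and a prime marks the second model. The standard basis of $\mathbb R^n$ is $u_1,\dots,u_n$. All random variables are integrable.

### 3.1 Data Generating Process

A latent causal model $\mathcal M$ has independent real exogenous variables $E_1,\dots,E_n$. Its real causal variables satisfy
$$Z_j=f_j(Z_{\mathrm{pa}_j},E_j)$$
along a directed acyclic graph $\mathcal G$. Each $f_j$ is invertible in $E_j$, and the parents of $j$ are the causal variables on which $f_j$ actually depends. Solving the equations gives $Z=s(E)$. Since $(s^{-1})_j(z)=f_j(z_{\mathrm{pa}_j},\cdot)^{-1}(z_j)$, for $k\ne j$ we have
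$$k\to j\ \text{ in }\mathcal G\quad\Longleftrightarrow\quad (s^{-1})_j\text{ depends on }z_k. \tag{1}$$
A sample is a triple $(X,\tilde X,I)$, where $X=gZ$, $\tilde X=g\tilde Z$, and $I$ is the intervention target.

**Assumption 1** (Data generation).

- **Targets.** The target is a single observed index, and $P(I=i)>0$ for every $i$.
- **Exogenous variables.** Given $I=i$, we have $\tilde E_i\neq E_i$ and $\tilde E_j=E_j$ for $j\ne i$.
- **Variability.** Given $I=i$, we have $\tilde Z\ne Z$ with positive probability.
- **Invertibility.** The solution function $s$ is a diffeomorphism of $\mathbb R^n$, and the decoder $g$ is linear and injective.

These conditions follow from [1, Assumption 3.1] and the linear mixing required in [1, Assumption 3.3].

### 3.2 The Switch Variable

Given $I=i$, the target becomes $\tilde Z_i=s_i(\tilde E_i;E_{/i},h_i(V))$, where $h_i(V)$ modifies the $i$-th solution function and $E_{/i}$ omits $E_i$. The other solution functions are unchanged. Define the switch effect $R=\tilde Z_i-s_i(\tilde E)$ and the exogenous effect $\Delta=s(\tilde E)-s(E)$. Then
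$$\tilde Z-Z=\Delta+Ru_i,\qquad \tilde X-X=g\Delta+R\,gu_i. \tag{2}$$
This is the decomposition of [1, Assumption 3.3], where $\Delta$ is written $\Delta e_i$. That assumption goes on to say, informally, that subtraction reveals the switch effect. We accept either of two precise versions.

**Assumption 2** (Observability). For each $i$, conditionally on $I=i$, at least one of the following holds:

- **(a)** $\Delta$ is a multiple of $u_i$.
- **(b)** $\mathbb E[\Delta]=0$ and $\mathbb E[R]\ne0$.

Version (a) is the assumption of [1] with $\Delta e_i$ read as a one-coordinate vector. It is restrictive: by (4) below, it leaves $\mathcal G$ without edges if it holds for every $i$.

Version (b) is our addition for the wider reading, and it allows every graph. It says that the displacement is an unbiased measurement of a switch effect with nonzero mean. Its first half holds when $I$ is independent of $E$ and $\tilde E_i$ is a fresh copy of $E_i$.

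In both versions, $R$ may depend on the parents, and $\tilde E_i$ may depend on $E$ and $V$.

### 3.3 Identifiability Theorem

A map of $\mathbb R^n$ is *component-wise* if it applies a measurable bijection of $\mathbb R$ to each coordinate, without permuting them.

**Definition 3** (Equivalence). As in [1, Definition 3.4], write $\mathcal M\sim_r\mathcal M'$ if $\mathcal G=\mathcal G'$ and there are component-wise maps $\phi_{\mathcal E},\phi_{\mathcal Z}$ with
$$\phi_{\mathcal E}(E)\overset d=E',\qquad \phi_{\mathcal Z}(Z)\overset d=Z'.$$
Write $\mathcal M\approx_r\mathcal M'$ if these maps can be chosen so that, in addition,
$$g=g'\circ\phi_{\mathcal Z},\qquad \phi_{\mathcal Z}\circ s=s'\circ\phi_{\mathcal E},\qquad (\phi_{\mathcal Z}(Z),\phi_{\mathcal Z}(\tilde Z),I)\overset d=(Z',\tilde Z',I').$$

The edges $E_j\to Z_j$ are present in every model, so they are always preserved.

**Theorem 4** (Identifiability). *Let $\mathcal M$ and $\mathcal M'$ have the same observation space and the same set of targets. Suppose that each satisfies Assumptions 1 and 2, and that in each $(E,Z)$ is multivariate normal with $E$ nondegenerate. Then the following are equivalent:*

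1. *The two models give the same law to $(X,\tilde X,I)$.*
2. *$\mathcal M\approx_r\mathcal M'$.*

*In particular, equal laws imply $\mathcal M\sim_r\mathcal M'$.*

Appendix A1 contains the whole proof. It shows moreover that $\phi_{\mathcal Z}$ simply rescales the coordinates. Appendix A2 treats variants of the hypotheses.

## 4 Counterexamples

### 4.1 Equivalence without compatibility

Take a model as in Theorem 4 that satisfies (b). Replacing $g$ by $2g$ multiplies the covariance of $X$ by four. Replacing $R$ by $2R$ doubles the nonzero mean displacement. Neither change affects $E$, $Z$, $\mathcal G$ or the validity of the assumptions. Hence $\sim_r$ does not imply equal laws.

### 4.2 Observability without Assumption 2

Knowing the *value* of $R$ does not suffice for identifiability. Let $E_1,E_2,N,V_1,V_2$ be independent standard normal variables, and let $I$ be independent of them and uniform on $\{1,2\}$. Fix $m\in\mathbb R$. For $a\in\{1,2\}$, define $\mathcal M_a$ by
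$$Z_1=aE_1,\qquad Z_2=Z_1+E_2,\qquad g(z)=(z_1/a,\;z_2-z_1).$$
Then $X=E$, and (2) gives $\tilde X=\tilde E+R\,gu_I$. Choose the following interventions.

| Target | Switch effect | New exogenous value | Resulting $\tilde X$ |
|---|---|---|---|
| $1$ | $R=m+V_1$ | $\tilde E_1=N+(1-1/a)R$ | $(N+R,\;E_2-R)$ |
| $2$ | $R=1+V_2$ | $\tilde E_2=E_2+V_2$ | $(E_1,\;E_2+2R-1)$ |

Both models meet the hypotheses of [1] under the wider reading of $\Delta e_i$:

- All variables are jointly normal given $I$, and $s$ and $g$ are invertible linear maps.
- The switch acts additively on the target alone. The prior $p(\tilde e\mid e,v)p(v)p(e)$ of [1] allows $\tilde E$ to depend on $V$.
- Each intervention changes the conditional law of its target given its parents.
- The laws of $(Z,\tilde Z)$ for the two targets are mutually singular, because almost surely $\tilde Z_1=Z_1$ exactly when $I=2$.
- The difference $\tilde X_2-X_2$ reveals $R$ exactly, by the same formula in both models.

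The law of $(X,\tilde X,I)$ does not depend on $a$. However, the mutual information of $Z_1$ and $Z_2$ is $\frac12\log(1+a^2)$, and component-wise maps preserve it. Thus $\mathcal M_1\not\sim_r\mathcal M_2$.

For $m=1$, the only failure of (b) is that $\mathbb E[\Delta\mid I=1]\ne0$ in $\mathcal M_2$. For $m=0$, the only failure is that $\mathbb E[R\mid I=1]=0$. So neither half of (b) can be dropped.

### 4.3 A switch that reaches descendants

Keep $s$ and $g$ from Section 4.2. Let $\tilde E_I$ be a fresh standard normal variable, and set $\tilde Z=s(\tilde E+u_I)$. This is an ordinary shift intervention, passed on to the children of the target. Then $(X,\tilde X)=(E,\tilde E+u_I)$ for both values of $a$, so identifiability fails. This is the known obstruction of [2, 11]. Assumption 2 excludes it.

## 5 Conclusion

Once its statement is made precise, the identifiability theorem for switchable mechanisms follows from elementary linear algebra. The observability assumption identifies one column of the decoder per target. The pairing then supplies a causal order, and the covariance supplies the exogenous variables and the graph. The theorem relies on the switch effect staying at its target and does not extend to general soft interventions.

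# Appendix

## A1 Proof of the Identifiability Theorem

Standardizing each $E_j$ is a component-wise change, so assume $E\sim\mathcal N(0,\mathrm{Id})$ in both models. By joint normality, $s(E)=\mathbb E[Z\mid E]$ is affine in $E$. By continuity,
$$s(e)=Se+b\quad\text{for all }e.$$
The matrix $S$ is invertible, and it is lower triangular in any topological order of $\mathcal G$. Likewise $s'(e)=S'e+b'$.

### A1.1 Forward Direction: equivalence implies equal laws

If $\mathcal M\approx_r\mathcal M'$, then
$$(gZ,g\tilde Z,I)=(g'\phi_{\mathcal Z}(Z),\,g'\phi_{\mathcal Z}(\tilde Z),\,I)\overset d=(g'Z',g'\tilde Z',I').$$

### A1.2 Reverse Direction: equal laws imply equivalence

**Step 1: Causal variables.** Condition on $I=i$. By (2), the mean of $\tilde X-X$ lies on the line $\mathbb R\,gu_i$ under either version of Assumption 2. If this mean is nonzero, it spans the line. If it is zero, then (a) holds, and the support of $\tilde X-X$ spans the line by variability.

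The law of the data therefore determines this line for each $i$. Hence $g=g'D$ for an invertible diagonal matrix $D$. Applying a left inverse of $g'$ to the observations gives
$$(DZ,D\tilde Z,I)\overset d=(Z',\tilde Z',I'). \tag{3}$$

**Step 2: A common causal order.** Given $I=i$, equation (2) says that for $j\ne i$,
$$\tilde Z_j-Z_j=S_{ji}(\tilde E_i-E_i). \tag{4}$$
Since $\tilde E_i\ne E_i$, we have $S_{ji}=0$ exactly when $P(\tilde Z_j=Z_j\mid I=i)=1$. By (3), the matrices $S$ and $S'$ have the same off-diagonal zeros. Number the variables in a topological order of $\mathcal G$. Both matrices are then lower triangular.

**Step 3: Exogenous variables and edges.** Taking means and covariances in (3) gives
$$b'=Db,\qquad S'S'^{\top}=DSS^{\top}D.$$
So the lower triangular matrix $Q=S'^{-1}DS$ satisfies $QQ^\top=\mathrm{Id}$. Then $Q^{-1}=Q^\top$ is both lower and upper triangular, and $Q$ is diagonal with entries $\pm1$.

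Set $\phi_{\mathcal Z}=D$ and $\phi_{\mathcal E}=Q$. We have $QE\overset d=E'$ and $s'(Qe)=Ds(e)$. Finally, $S'^{-1}=QS^{-1}D^{-1}$ has the same zeros as $S^{-1}$, so $\mathcal G=\mathcal G'$ by (1). Together with Step 1, this proves $\mathcal M\approx_r\mathcal M'$. ∎

## A2 Variants of the Hypotheses

Nothing in this section is needed for Theorem 4.

### A2.1 Nonlinear mechanisms

The appendix of [1] works with location-scale mechanisms, which need not be affine. The next result allows them.

**Proposition A1.** *Theorem 4 remains true if normality is replaced by two conditions: each $E_j$ has a positive density, and given $I=i$ the vector $(E,\tilde E_i)$ has full support in $\mathbb R^{n+1}$.*

*Proof.* The forward direction and Step 1 do not use normality. Rescale $Z$ so that $D=\mathrm{Id}$.

Given $I=i$ and $j\ne i$, we have $\tilde Z_j-Z_j=s_j(\tilde E)-s_j(E)$. By continuity and full support, this vanishes almost surely exactly when $s_j$ does not depend on $e_i$. By (3), both $s$ and $s'$ therefore have lower triangular Jacobians in a topological order of $\mathcal G$. Their diagonal entries never vanish. After changing the signs of some exogenous variables, we may take them to be positive.

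The inverse $\varepsilon=s^{-1}$ is then triangular, and $\varepsilon_j$ is strictly increasing in $z_j$. Let $F_j$ be the distribution function of $E_j$. Since $E_j$ is independent of $Z_{<j}$,
$$P(Z_j\le z_j\mid Z_{<j}=z_{<j})=F_j(\varepsilon_j(z)). \tag{5}$$
The same formula holds in $\mathcal M'$, and $Z\overset d=Z'$. Continuity and full support give $F_j\circ\varepsilon_j=F'_j\circ\varepsilon'_j$ everywhere.

Let $\phi_{\mathcal E}$ have components $(F_j')^{-1}\circ F_j$. It carries the law of $E$ to that of $E'$ and satisfies $\varepsilon'=\phi_{\mathcal E}\circ\varepsilon$. In particular, $\varepsilon_j$ and $\varepsilon'_j$ depend on the same coordinates, so the graphs agree by (1). ∎

Formula (5) also shows that Theorem 4 needs only $E$ and $Z$ to be normal separately. In a topological order, the left side of (5) is then the standard normal distribution function of an affine function of $z$. Since $F_j$ is normal, $\varepsilon_j$ is affine, and Appendix A1 applies.

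### A2.2 A recorded switch

Suppose that $V$ is recorded with each sample and is independent of $(E,\tilde E)$ given $I$. By (2),
$$\mathbb E[\tilde X-X\mid V,I=i]=g\,\mathbb E[\Delta\mid I=i]+\mathbb E[R\mid V,I=i]\,gu_i.$$
If the coefficient of $gu_i$ is not almost surely constant, this determines the line $\mathbb R\,gu_i$. When that holds for every $i$ in both models, equal laws of $(X,\tilde X,I,V)$ imply $\mathcal M\approx_r\mathcal M'$ without Assumption 2. Steps 2 and 3 are unchanged.

### A2.3 Descendants held fixed

One could also read [1] as allowing an arbitrary graph while holding every non-target variable at its old value. In the normal setting, (2) is then replaced by
$$\tilde Z-Z=\big(S_{ii}(\tilde E_i-E_i)+R\big)u_i.$$
Step 1 applies as in case (a), so the causal variables are identified up to scale.

The full conclusion holds if, in both models, $(\tilde E_i,R)$ is independent of $E$ given $I=i$. Indeed,
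$$\mathbb E[\tilde Z_i-Z_i\mid Z=z,I=i]=\text{const}-S_{ii}(S^{-1}z)_i.$$
By (3), the $i$-th rows of $S^{-1}$ and $S'^{-1}D$ are proportional. Hence $Q=S'^{-1}DS$ is diagonal, and Step 3 finishes the proof.

Without this independence the graph need not be identified. Let $V$ be standard normal and independent of $(E,I)$, and take $\tilde E_i=E_i+V_i/S_{ii}$ and $R=1+V_i$. Then $\tilde Z=Z+(1+2V_i)u_i$ whatever $S$ is. With $I$ independent of $E$, a correlated normal pair produces the same data under the graphs $1\to2$ and $2\to1$.
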